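# THE GIBBS PHENOMENON IN TOTAL VARIATION DECONVOLUTION OF MULTIVARIABLE SIGNALS: SMOOTH EDGES AND CORNERS

Claude

*Autonomous unpublished manuscript*

Blurred pictures are often restored with a total variation penalty, which is expected to suppress ringing. We examine this expectation in the Hausdorff metric for completed graphs, which detects an overshoot however narrow it is. The signals are periodic in $d\ge2$ variables, and the blur is elliptic of order $\nu>d+1$. If the signal is continuous up to closed $C^1$ edges, the suitably tuned estimator converges, so there is no Gibbs phenomenon. For $d=2,3$, $\alpha$-Hölder pieces and $C^{1,\alpha}$ edges, it attains the rate $(\log n/n)^{\alpha/(2\alpha+2\nu+d)}$, which is minimax for Gaussian errors. No source condition is needed. At corners in the plane convergence can fail, even without noise. The restoration of a black and white picture overshoots by a fixed amount at every checkerboard crossing and at every sufficiently sharp corner. It does so at any prescribed corner if the blur is asymptotically isotropic and of sufficiently high order. For Gaussian blur and exact data, one corner of any angle forces an overshoot.

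Key words: Deconvolution, Total Variation, Gibbs Phenomenon, Hausdorff Metric, Minimax Rate, Corners.

AMS subject classifications: 62G08, 65J20, 49Q20, 94A08.

## 1. Introduction

A restored picture should not contain gray levels that are absent from the corresponding part of the scene. Truncated Fourier inversion violates this requirement along every edge. Chandrawansa, Ruymgaart and van Rooij [3] made a statistical problem of it. One observes $n$ independent copies of $(Y,Z)$, where

$$Y:=(w*\theta)(Z)+E,\tag{1.1}$$

with a known kernel $w$, a random design point $Z$ and an error $E$. An estimator of $\theta$ is judged by the Hausdorff distance $d_{\mathcal H}$ between completed graphs. For kernels with product-type Fourier decay of total order $\nu$, they showed that a Cesàro estimator converges at the speed $n^{-1/(4\nu+4d+2)}\sqrt{\log n}$. Their signals are piecewise Lipschitz and may have corners. They left open how other procedures, in particular nonlinear ones, behave in this metric.

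The classical nonlinear procedure for pictures with edges is total variation regularization (Rudin, Osher and Fatemi [11]). Let $\theta$ be a function on the torus $\mathbb T:=\mathbb R^d/\mathbb Z^d$ and let $Z$ be uniform. Signals and kernels of bounded support fit this setting after a change of scale. With $w^\circ$ the periodization of $w$, put

$$\widehat q(x):=\frac1n\sum_{k=1}^nY_kw^\circ(Z_k-x),\tag{1.2}$$

which is the preconditioned statistic of [3]. The estimator to be studied is

$$\widehat\theta_\lambda:=\operatorname*{argmin}_{u\in BV(\mathbb T)}\Big\{\frac12\int_{\mathbb T}(w*u)^2-\int_{\mathbb T}\widehat q\,u+\lambda\int_{\mathbb T}|Du|\Big\}.\tag{1.3}$$

By *exact data* we mean that $\widehat q$ is replaced by its expectation.

Example: Let $d=2$, and let $w$ have Fourier transform $(1+|t|^2)^{-2}$. We will follow two pictures. The first is a disc on a background, both with arbitrary Lipschitz shading. The second is a checkerboard with the values 0 and 1.

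Without blur, total variation regularization obeys a maximum principle. With blur that principle is no longer available, and the geometric theory has relied on a *source condition*: some subgradient of the total variation at $\theta$ must lie in the range of the adjoint blur. Under this condition, Iglesias, Mercier and Scherzer [8] proved Hausdorff convergence of level lines, extending the denoising result of Chambolle, et al. [2]. Bredies, Iglesias and Mercier [1] obtained uniform bounds and excluded a persistent overshoot of $\|\theta\|_\infty$. De Castro, Duval and Petit [4] recovered the shapes in a piecewise constant picture under a stronger version of the condition.

For $w\in L^2$, however, the source condition forces all level sets to have uniformly bounded variational curvature. It therefore fails at a corner, and even at a strict local maximum of a smooth signal. Statistical results have concerned integral norms, as in del Álamo and Munk [5], or denoising, as in Zhang [14]. For an anisotropic penalty, Holler and Wirth [7] obtained exact recovery of separated edges parallel to the axes.

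We prove two results for a blur that is elliptic of order $\nu>d+1$, in the sense of Section 3.

* **Smooth edges (Theorem 2).** If $\theta$ is continuous up to closed $C^1$ edges, then $d_{\mathcal H}(\widehat\theta_\lambda,\theta)\to0$ almost surely for suitable $\lambda=\lambda_n$. For $d=2,3$ the rate over piecewise Hölder classes is minimax under Gaussian errors, including the logarithm. For $d\ge4$ our exponent is slightly smaller than the one in the lower bound.
* **Corners (Theorem 3).** For black and white pictures in the plane, an overshoot of fixed size persists as $\lambda\to0$, with exact data or sufficiently small noise. This happens at checkerboard crossings and at sufficiently sharp corners. It happens at any given corner if the blur is asymptotically isotropic and $\nu$ is large enough.

Theorem 3 also covers every corner under Gaussian blur with exact data.

The main step is a local error bound that does not grow with the height of the jump. Its proof adapts the excess, the Caccioppoli inequality and De Giorgi's iteration from regularity theory (Giusti [6], Maggi [9]), and it uses Meyer's [10] dual bound for the residual. Section 2 contains preliminaries, and in Section 3 the estimator is magnified to its natural scale. The local bound is derived in Section 4 and applied in Section 5. Corners are treated in Section 6.

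## 2. Notation, Signal Classes and Local Minimizers

Functions on $\mathbb T$ are regarded as periodic functions on $\mathbb R^d$, $d\ge2$. We write $\widetilde f(t):=\int e^{it\cdot x}f(x)dx$ and $\langle t\rangle:=(1+|t|^2)^{1/2}$. The Fourier multiplier with symbol $\sigma$ is $\mathrm{Op}(\sigma)$. A smooth symbol is *elliptic with decay* $s$ if

$$\sigma(t)\ge c\langle t\rangle^{-s},\qquad|\partial^\beta\sigma(t)|\le C_\beta\langle t\rangle^{-s-|\beta|}\quad\text{for all }\beta.\tag{2.1}$$

Let $\Pi_N$, $N=1,2,4,\dots$, be a smooth radial Littlewood–Paley decomposition. The symbol of $\Pi_1$ is supported in $|t|\le2$, and the others are supported in $N/2\le|t|\le2N$. We put

$$\|f\|_{\mathcal Z^s}:=\sup_NN^s\|\Pi_Nf\|_\infty.\tag{2.2}$$

We use the following standard fact without further comment. If $|\partial^\beta\sigma|\le C_\beta AN^{-|\beta|}$ for $\langle t\rangle\asymp N$, then $\|\mathrm{Op}(\sigma)\Pi_Nf\|_\infty\le CA\|\Pi_Nf\|_\infty$.

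The completed graph of a bounded function is

$$\Gamma_f:=\{(x,\tau):f_*(x)\le\tau\le f^*(x)\},\tag{2.3}$$

where $f_*$ and $f^*$ are the essential lower and upper limits. The Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ is $d_{\mathcal H}(f,g)$. This is the metric of [3], made insensitive to null sets. The heights attained by $\Gamma_f$ over an open ball form an interval, since the sets $\{f^*<\tau\}$ and $\{f_*>\tau\}$ are open and disjoint.

A *step* is a function $S=b+b'1_H$, where $H$ is a half-space and $b'\ge0$. Let $\omega$ be continuous, concave and increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$.

Definition: A periodic function $\theta$ belongs to $\mathfrak S_\omega(K)$ if $|\theta|\le K$ and every point $x_0$ admits a step $S$, with $|b|,b'\le K$, such that for almost all $x$ and $s:=|x-x_0|$,

$$\begin{aligned}&\operatorname{dist}(\theta(x),[b,b+b'])\le K\omega(s),\\&|\theta(x)-S(x)|\le K\omega(s)\quad\text{if }\operatorname{dist}(x,\partial H)\ge Ks\,\omega(s).\end{aligned}\tag{2.4}$$

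Suppose that $\Sigma\subset\mathbb T$ is a compact embedded $C^1$ hypersurface without boundary, not necessarily connected. If its normal, and $\theta$ on either side of it, have modulus of continuity $O(\omega)$, then $\theta\in\mathfrak S_\omega(K)$ for some $K$.

To see this for $x_0$ near $\Sigma$, let $\partial H$ be tangent to $\Sigma$ at a nearest point $x_1$. Give $S$ the value of $\theta$ at $x_0$ on the side of $x_0$, and the opposite one-sided limit at $x_1$ on the other side. Far from $\Sigma$ a constant step will do. In particular, every signal that is continuous up to such an edge from both sides lies in one of these classes.

We call $U\in BV_{\rm loc}(\mathbb R^d)$ a *local minimizer with forcing* $P\in L^\infty$ if

$$\int\big(|D(U+\phi)|-|DU|\big)\ge\int P\phi\tag{2.5}$$

for all compactly supported $\phi\in BV(\mathbb R^d)$. By truncation, (2.5) then holds for all $\phi\in BV(\mathbb R^d)$. Three consequences will be needed.

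First, the triangle inequality gives

$$\Big|\int P\phi\Big|\le\int|D\phi|,\qquad\text{so that}\quad\|\Pi_NP\|_\infty\le CN.\tag{2.6}$$

Second, suppose that $|P|\le C_0$, and take $\phi=-\chi(U-\tau)^+$ with a cutoff $0\le\chi\le1$. We obtain

$$\int\chi|D(U-\tau)^+|\le\int(|\nabla\chi|+C_0\chi)(U-\tau)^+ .$$

Let $A_k$ be the integral of $(U-\tau-M(1-2^{-k}))^+$ over $B(x,\frac12+2^{-k-1})$. The inequalities of Sobolev, Hölder and Chebyshev yield $A_{k+1}\le C4^kM^{-1/d}A_k^{1+1/d}$. Hence $A_k\to0$ if $M$ is a large multiple of $A_0$. This proves

$$\operatorname*{ess\,sup}_{B(x,1/2)}(U-\tau)^+\le C(d,C_0)\int_{B(x,1)}(U-\tau)^+,\qquad\tau\in\mathbb R,\tag{2.7}$$

and the same holds for $-U$.

Third, local minimizers with $|U_k|+|P_k|\le C_0$ form a *compact* family. The choice $\phi=-\chi U_k$ bounds their variations locally. Along a subsequence, $U_k\to U$ in $L^1_{\rm loc}$ and $P_k\to P$ weakly$^*$. Now use the perturbation $\chi(U+\phi-U_k)$, with $\chi=1$ near the support of $\phi$. By lower semicontinuity, $U$ is a local minimizer with forcing $P$.

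## 3. The Estimators and Their Behavior Under Magnification

Basic assumptions: The signal $\theta$ is bounded and periodic. The kernel $w\in L^1(\mathbb R^d)$ is real, and $m:=|\widetilde w|^2$ is elliptic with decay $2\nu$, where $\nu>d+1$. The design $Z$ is uniform on $\mathbb T$. The error $E$ is independent of $Z$, has mean 0, and satisfies $\mathbb Ee^{c|E|}<\infty$ for some $c>0$.

Bessel (Matérn) kernels of order $\nu$ are examples. So are their products with smooth, nonzero, positive definite functions of bounded support.

Put $R:=\mathrm{Op}(m)$ and $\mu:=\nu-d/2>1$. Then $\mathbb E\widehat q=R\theta$. We say that $\widehat q$ has *error level* $\varepsilon$ if

$$\widehat q-R\theta=\xi_1+\xi_2,\qquad\|\xi_1\|_{\mathcal Z^\mu}\le\varepsilon,\qquad\|\xi_2\|_{C^1}\le\varepsilon^2,\tag{3.1}$$

with periodic $\xi_1,\xi_2$. Exact data have level 0. In the Appendix we show that, for $n\ge3$,

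$$\mathbb P\Big\{\widehat q\text{ has error level }C\sqrt{\log n/n}\Big\}\ge1-n^{-2},\tag{3.2}$$

where $C$ depends only on $d$, $w$, a bound for $|\theta|$, and the law of $E$. The remaining analysis of the estimator is deterministic.

The minimizer $u:=\widehat\theta_\lambda$ exists. Indeed, $\widehat q$ is a trigonometric polynomial plus a uniformly small function of mean zero, so that

$$\Big|\int_{\mathbb T}\widehat qv\Big|\le C\|w*v\|_2+\frac\lambda2\int_{\mathbb T}|Dv|.$$

Thus the criterion in (1.3) is coercive on $BV(\mathbb T)$. It is also strictly convex, so $u$ is unique.

With $p:=\lambda^{-1}(\widehat q-Ru)\in C^1(\mathbb T)$, optimality is the periodic version of (2.5). It follows that $u$ is a local minimizer on $\mathbb R^d$ with forcing $p$. To see this, extend a compactly supported $\phi$ with a large integer period, average its integer translates, and use convexity.

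Now choose a length $h\in(0,1]$ and an amplitude $a\in(0,1]$ with $\lambda=ah^{2\nu+1}$. Define

$$U:=\frac{u(h\,\cdot)}a,\qquad\Theta:=\frac{\theta(h\,\cdot)}a,\qquad P:=h\,p(h\,\cdot),\qquad\eta:=\frac\varepsilon{ah^{\nu+d/2}}.\tag{3.3}$$

Then $U$ is a local minimizer with forcing $P$. Writing $m_h(t):=h^{-2\nu}m(t/h)$, we have

$$P=\mathrm{Op}(m_h)(\Theta+g-U)+\zeta_1+\zeta_2,\tag{3.4}$$

$$\|g\|_\infty+\|\zeta_1\|_{\mathcal Z^\mu}\le C\eta,\qquad\|\zeta_2\|_{C^1}\le C\eta^2a.\tag{3.5}$$

Here $g:=a^{-1}\sum_{N\le1/h}(R^{-1}\Pi_N\xi_1)(h\,\cdot)$, and its $N$th term is at most $Ca^{-1}\varepsilon N^{\nu+d/2}$. The functions $\zeta_1$ and $\zeta_2$ are $\sum_{N>1/h}\Pi_N\xi_1$ and $\xi_2$, evaluated at $hx$ and divided by $ah^{2\nu}$.

By (2.1), $|\partial^\beta(1/m_h)|\le C_\beta(h+|t|)^{2\nu-|\beta|}$. Since $2\nu>d+1$, integration by parts gives, for Schwartz functions $\psi$,

$$|\mathrm{Op}(1/m_h)\psi(x)|+|\nabla\mathrm{Op}(1/m_h)\psi(x)|\le C_\psi\langle x\rangle^{-d-1}.\tag{3.6}$$

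The constant is uniform in $h\le1$ and over bounded sets of Schwartz functions.

It is convenient to modify $m_h$ at low frequencies. Let $0\le\varphi\le1$ be a smooth radial cutoff, equal to 1 near the origin. Put

$$\ell:=(1-\varphi)m_h+\varphi,\qquad L:=\mathrm{Op}(\ell).$$

The symbol $\ell$ is elliptic with decay $2\nu$, uniformly in $h$. By (3.6), the symbol $1/m_h-1/\ell=(\varphi/\ell)(1/m_h-1)$ has a kernel that is bounded in $W^{1,1}$. If $\eta\le K$, then (2.6) shows that this kernel maps $P-\zeta_1-\zeta_2$ to a bounded function. Hence (3.4) becomes

$$P=L(\Theta+g_1-U)+\zeta_1+\zeta_2,\qquad\|g_1\|_\infty\le C(d,w,K).\tag{3.7}$$

## 4. A Local Bound Independent of the Height of the Jump

Further assumptions: Let $K\ge1$, $\lambda=ah^{2\nu+1}$ and $\iota:=(d-3)^+/(4\nu+2)$. The error level satisfies

$$\varepsilon\le Ka^{1+\iota}h^{\nu+d/2}.\tag{4.1}$$

Every point $x_0$ admits a step $S=b+b'1_H$, with $b'\le K$, such that

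$$\int_{B(x,h)}|\theta-S|\le Kah^d\big(1+|x-x_0|/h\big)^2\quad\text{for all }x.\tag{4.2}$$

In this section constants depend only on $d$, $w$ and $K$. We work in the magnified variables, near a fixed point that is again called $x_0$. After a rigid motion and subtraction of a constant, the magnified step is $J1_{\{x_d>0\}}$ and $x_0=(0,x_{0,d})$, where $x=(x',x_d)$. The height $J=b'/a$ may be arbitrarily large. We put $j:=(1+J)^{-1/2}$ and note that $a\le Cj$.

**Step 1: Bending the edge.** A high edge responds to noise at very small scales. We build this response into the function with which $U$ is compared. Given $\gamma\in C^2(\mathbb R^{d-1})$, put

$$y:=x_d-\gamma(x'),\qquad z:=\frac{\nabla y}{|\nabla y|},\qquad\kappa:=-\operatorname{div}z,\qquad V:=U-J1_{\{y>0\}}.$$

With $\delta_0$ denoting surface measure on $\{x_d=0\}$, define

$$f:=\Theta+g_1-J1_{\{y>0\}}-J\gamma\delta_0,\qquad G:=\zeta_1+\zeta_2+JL(\gamma\delta_0),\qquad W:=V-f.$$

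Equation (3.7) now reads

$$P=G-LW.\tag{4.3}$$

We claim that $\gamma$ can be chosen so that

$$|\gamma|+|\nabla\gamma|\le\tfrac14,\qquad|\gamma|\le Cj,\qquad\|G\|_{C^1}\le C,\qquad|G-\kappa|\le C\min(1,|y|+j).\tag{4.4}$$

If $J$ is at most a constant $J_0$, then $\gamma=0$ will do. Suppose that $J>J_0\ge1$. The trace of $L(\gamma\delta_0)$ on $\{x_d=0\}$ is $\mathrm{Op}(\ell_0)\gamma$, where $\ell_0(t'):=(2\pi)^{-1}\int\ell(t',t_d)dt_d$ is elliptic with decay $2\nu-1$. Let $\gamma$ solve

$$-\Delta\gamma+J\,\mathrm{Op}(\ell_0)\gamma=-\zeta_1(\cdot,0).$$

The symbol on the left is comparable to $\langle t'\rangle^2+J\langle t'\rangle^{1-2\nu}$, and each derivative gains a factor $\langle t'\rangle^{-1}$, uniformly in $J$. Restriction to a hyperplane preserves $\mathcal Z^\mu$. Therefore

$$\|\Pi_N\gamma\|_\infty\le C\eta N^{-\mu}\min(N^{-2},N^{2\nu-1}/J).$$

Summing on either side of $M:=J^{1/(2\nu+1)}$, we find

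$$\|\nabla^i\gamma\|_\infty\le C\eta M^{i-2-\mu},\qquad i=0,1,2.$$

For large $J_0$ this gives the first part of (4.4). The second follows from

$$\eta M^{-2-\mu}=\eta M^{(d-3)/2}J^{-1/2}\le Cj,$$

where we used $\eta\le Ka^\iota$ and $J\le K/a$. The third follows from $\mu>1$ and

$$\|\Pi_NL(J\gamma\delta_0)\|_\infty\le CN^{1-2\nu}\sum_{N'\le4N}J\|\Pi_{N'}\gamma\|_\infty\le CN^{-\mu}.$$

Finally, $G(\cdot,0)=\Delta\gamma+\zeta_2(\cdot,0)$ and $|\zeta_2|\le Cj$. The function $\kappa$ is bounded and depends only on $x'$, and $|\kappa-\Delta\gamma|\le C|\nabla\gamma|^2|\nabla^2\gamma|\le Cj$. This proves the last part of (4.4).

For any $\psi\in C^1$, the integral $\int_0^\gamma\psi\,dx_d$ differs from $\gamma\psi(x',0)$ by at most $\gamma^2\|\psi\|_{C^1}$. Since $J\gamma^2\le C$, assumption (4.2) yields

$$|\langle f,\psi\rangle|\le C\langle x-x_0\rangle^2\|\psi\|_{C^1}\quad\text{if }\operatorname{supp}\psi\subset B(x,1).\tag{4.5}$$

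**Step 2: Weighted energies.** Let $\rho(x):=\rho_1(x')\rho_2(x_d)$, where

$$\rho_1(x'):=\langle x'\rangle^{-2d-6},\qquad\rho_2(x_d):=\langle\varsigma(x_d)-x_{0,d}\rangle^{-2d-6}.$$

Here $\varsigma$ is a fixed smooth function that vanishes on $[-2,2]$ and is the identity outside $[-3,3]$. Thus $|\partial^\beta\rho|\le C_\beta\rho$, and $\rho\ge c$ on $B(x_0,9)$. Moreover, $\rho$ does not depend on $x_d$ where $|y|\le1$. Define

$$e(\xi):=|\xi|-z\cdot\xi,\qquad\mathcal E:=\int\rho\,e(DU),\qquad Q:=\|\sqrt\rho\,W\|_{H^{-\nu}}^2.$$

Both quantities are finite. The integrand $e$ is nonnegative, subadditive and positively homogeneous, and $e(D1_{\{y>0\}})=0$.

By (2.6) and (4.3),

$$\|\Pi_NW\|_\infty\le CN^{2\nu+1}.\tag{4.6}$$

Let $0<s\le1$. We deduce that

$$\Big|\int V\psi\Big|\le Cs^{-2\nu-1}\quad\text{if }|\partial^\beta\psi|\le C_\beta s^{-|\beta|}\rho\text{ for all }\beta.\tag{4.7}$$

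Indeed, $\|\Pi_N\psi\|_1\le C\min(1,(sN)^{-2\nu-2})$, which handles $W$. The contribution of $f$ is at most $C/s$, by (4.5).

Since $z$ is within $\frac14$ of the vertical unit vector, we have the inequalities between measures

$$|DU|\le2e(DU)+2D_dU,\qquad(D_dU)^-\le e(DU).\tag{4.8}$$

For $0\le\psi\le\rho$ as in (4.7), integration by parts then gives

$$\int\psi|DU|\le2\mathcal E+Cs^{-2\nu-2}+2J\int\psi(x',\gamma(x'))dx'.$$

The choice $\psi=\rho$ yields

$$\int\rho|DU|\le2\mathcal E+Cj^{-2}.\tag{4.9}$$

Next, let $\gamma_s$ be a mollification of $\gamma$ at scale $s$, so that $|\gamma-\gamma_s|\le C\min(s,j)$. Take $\psi=\rho v^2/(1+v^2)$ with $v:=(x_d-\gamma_s)/s$. The boundary term is at most $CJj^2s^{-2}$, and

$$\rho\min(y^2,s^2)\le Cs^2\psi+C\rho\min(s^2,j^2).$$

Together with (4.9), this proves

$$\int\rho\min(y^2,s^2)|DU|\le C(s^2\mathcal E+s^{-2\nu}).\tag{4.10}$$

Finally, for $0<T\le1$ and $0<\sigma\le T/8$,

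$$\int_{|y|\ge T/2}\rho|V|\le C(\sigma\mathcal E+\sigma^{-2\nu-1}).\tag{4.11}$$

To see this, let $V_\sigma$ be a mollification of $V$ with radius $\sigma$. The contribution of $V-V_\sigma$ is at most $C\sigma\int_{|y|\ge T/4}\rho|DU|$, and (4.10) applies with $s=T$. The integral of $\rho|V_\sigma|$ is bounded by (4.7), applied to the mollification of $\rho\operatorname{sgn}V_\sigma$.

**Step 3: Localizing the minimality.** Suppose that $0<r\le1$ and $|\nabla P|\le r^{-2}$ everywhere. Mollifying at scale $r$ and using (2.6), we get $|P|\le C/r$. Put $k(y):=\min(y^2/r,|y|)$ and

$$I_1:=\int_{|y|\le T}\rho k|DU|,\qquad I_2:=\int_{|y|\ge T/2}\rho|V|,\qquad\mathcal R:=r\mathcal E+I_1+I_2/T+1.$$

We will show, with $C$ independent of $r$ and $T$, that

$$\int\rho(P-G)V\ge\mathcal E-C\mathcal R.\tag{4.12}$$

Let $\Phi=\Phi(y)\in[0,1]$ be smooth, equal to 1 for $|y|\le T/2$, and supported in $|y|<T$, with $|\nabla\Phi|\le C/T$. On a vertical line, $|\Phi V|$ at height $y\ne0$ is at most the variation of $\Phi V$ on the half-line from $y$ that points away from the edge. The primitive of $\min(|y|/r,1)+j$, taken from 0, is at most $2k+rj^2$ in absolute value. Fubini's theorem and (4.9) therefore give

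$$\int\rho\big(\min(|y|/r,1)+j\big)\Phi|V|\le C\mathcal R.\tag{4.13}$$

By (4.4), it follows that $\int\rho|G-\kappa||V|\le C\mathcal R$. So we may replace $G$ by $\kappa$ in (4.12).

Since $\int z\cdot D\phi=\int\kappa\phi$, minimality can be written as

$$-\int(P-\kappa)\phi\ge\int\big(e(DU)-e(D(U+\phi))\big).\tag{4.14}$$

The choice $\phi=-\rho(1-\Phi)V$ vanishes near the edge and gives

$$\int\rho(1-\Phi)(P-\kappa)V\ge\int\rho(1-\Phi)e(DU)-CI_2/T.\tag{4.15}$$

Near the edge, multiplying $V$ by a cutoff would cause an error that grows with $J$. We compress $V$ towards the edge instead. Let $\chi_0$ increase smoothly from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$. For $\tau\in\mathbb R$ put

$$\chi(x'):=\chi_0\Big(\frac{\log\rho_1(x')-\tau}r\Big),\qquad O:=\{x':\tau-r<\log\rho_1(x')<\tau+2r\}.$$

Then $\chi$ has compact support, $|\nabla\chi|\le C/r$, and

$$\int\chi e^\tau d\tau=c_r\rho_1\ \text{ with }e^{-1}\le c_r\le1,\qquad\int1_Oe^\tau d\tau\le Cr\rho_1.\tag{4.16}$$

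Use the volume-preserving coordinates $(x',y)$, and put $A:=1-\chi$. Define

$$U_1:=J1_{\{y>0\}}+\Phi V,\qquad U_2(x',y):=U_1(x',y/A(x')),$$

with $U_2:=J1_{\{y>0\}}$ where $A=0$. We claim that

$$\int_{O\times\mathbb R}e(DU_2)\le C\int_{O\times\mathbb R}\big(e(DU_1)+r^{-1}k|DU_1|\big).\tag{4.17}$$

In the new coordinates $e$ is comparable to $e_0(\xi):=|\xi|-\xi_d$. This is because $e(\xi)=\frac12|\xi|\,\big|\xi/|\xi|-z\big|^2$, while the change of coordinates acts on gradients by uniformly bi-Lipschitz linear maps that make $z$ vertical.

If $A>0$, the change of variables from $U_1$ to $U_2$, including its Jacobian, replaces $\xi$ by $(A\xi'+\xi_dv,\xi_d)$, with $v:=-y\nabla A$. Write $e_0(\xi)=F(|\xi'|)+2\xi_d^-$, where $F(s):=(s^2+\xi_d^2)^{1/2}-|\xi_d|$. This function is increasing and convex, with $F(2s)\le4F(s)$. Hence

$$e_0(A\xi'+\xi_dv,\xi_d)\le2e_0(\xi)+2\min(|v|^2,|v|)|\xi|,$$

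which gives (4.17). In general, replace $A$ by $A+\delta\chi$, let $\delta\downarrow0$, and use lower semicontinuity on the open set $O\times\mathbb R$. The same approximation shows that $\phi:=U_2-U_1$ belongs to $BV(\mathbb R^d)$.

We insert this $\phi$, which is supported in $|y|<T$, into (4.14). On the left,

$$-\int(P-\kappa)\phi=\int\chi\Phi(P-\kappa)V+\int A\big(P(x',y)-P(x',Ay)\big)\Phi V.$$

The last integrand vanishes for $x'\notin O$ and is at most $Cr^{-1}\min(|y|/r,1)\Phi|V|$ in absolute value. On the right, $U+\phi=U_2+(1-\Phi)V$, and

$$DU_1=\Phi DU+V\nabla\Phi,\qquad D((1-\Phi)V)=(1-\Phi)DU-V\nabla\Phi.$$

Near any point with $x'\notin O$, either $\chi=0$ and $\phi=0$, or $\chi=1$ and $e(DU_2)=0$. Using (4.17) over $O$, we arrive at

$$\begin{aligned}\int\chi\Phi(P-\kappa)V\ge{}&\int\chi\Phi\,e(DU)-2\int\chi|V||\nabla\Phi|\\&-\frac Cr\int_{O\times[-T,T]}\Big(r\,e(DU)+k|DU|+|V||\nabla\Phi|+\min(|y|/r,1)\Phi|V|\Big).\end{aligned}$$

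Integrate this against $c_r^{-1}\rho_2(0)e^\tau d\tau$. By (4.16) the factor $1/r$ cancels, and by (4.13) we obtain

$$\int\rho\Phi(P-\kappa)V\ge\int\rho\Phi\,e(DU)-C\mathcal R.$$

Adding (4.15) proves (4.12).

**Step 4: Bounding the forcing.** Put $\varrho:=\sqrt\rho$. The kernel of $L$ is smooth off the origin and rapidly decreasing. Expand $\varrho(x)/\varrho(v)$ in powers of $v-x$, as usual in the pseudodifferential calculus (Stein [12], Chapter VI). This shows that $\varrho L\varrho^{-1}-L$ has order $-2\nu-1$, and that it maps $H^{-\nu-1}$ to $H^\nu$ with norm at most $C$.

Also $\|\varrho f\|_{H^{-\nu}}\le C$, by (4.5) and the embedding $H^\nu\subset C^1$. Consequently,

$$\int\rho(G-P)V=\langle\varrho L\varrho^{-1}(\varrho W),\varrho W+\varrho f\rangle\ge cQ-CQ^{1/2}\big(\|\varrho W\|_{H^{-\nu-1}}+1\big).$$

For an integer $i>2\nu+1$, (4.6) gives $|\langle W,\varrho\psi\rangle|\le C\|\varrho\psi\|_{W^{i,1}}\le C\|\psi\|_{H^i}$. Thus $\|\varrho W\|_{H^{-i}}\le C$. Interpolating between $H^{-\nu}$ and $H^{-i}$, we find $\int\rho(G-P)V\ge cQ-C$. Together with (4.12), this yields

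$$\mathcal E+Q\le C(r\mathcal E+I_1+I_2/T+1).$$

Where $|y|\le T$ we have $k\le r^{-1}\min(y^2,Tr)$. So (4.10) gives

$$I_1\le C(T\mathcal E+T^{-\nu}r^{-\nu-1}).$$

For $I_2$ we use (4.11). Fix $T$ and an upper bound $r_0$ for $r$, both small, and then fix $\sigma$ much smaller than $T$. All terms containing $\mathcal E$ are absorbed on the left, and

$$\mathcal E+Q\le Cr^{-\nu-1}.\tag{4.18}$$

The kernel of $\nabla\Pi_NL$, centered at $x_0$ and divided by $\varrho$, has $H^\nu$ norm at most $CN^{1-\mu}$. Combining this with (4.3) and (4.6), we get

$$|\nabla P(x_0)|\le C+C\sum_N\min(N^2,Q^{1/2}N^{1-\mu})\le C(1+Q)^{1/(\mu+1)}.$$

Now $\Lambda:=\|\nabla P\|_\infty$ is finite, and $r:=\min(r_0,\Lambda^{-1/2})$ is admissible at every $x_0$. Taking the supremum over $x_0$ gives

$$\Lambda\le C(1+\Lambda)^{(\nu+1)/(2\mu+2)}.$$

The exponent is less than 1, because $\nu>d-1$. Hence $\Lambda\le C$ and $r\ge c$. It follows that $|P|\le C$ and $\mathcal E\le C$.

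**Step 5: Pointwise bounds.** By (4.11), the integral of $|V|$ over $B(x_0,9)\cap\{|y|\ge\frac12\}$ is at most $C$. On a vertical line, for $|y|<\frac12<y_1<1$, the value $U(x',y)-J$ is at most $V(x',y_1)$ plus the negative variation of $U$ between the two points. Average over $y_1$ and use (4.8). With the corresponding argument from below, we obtain

$$\int_{B(x_0,7)}\big((U-J)^++U^-\big)\le C.$$

By (2.7), $-C\le U\le J+C$ on $B(x_0,6)$. Again by (2.7), $|V|\le C$ on the part of that ball where $|x_d|\ge2$. In the original variables this is the following result.

Theorem 1: *Under the basic assumptions and Equations* (4.1) *and* (4.2), *we have* $\|p\|_\infty\le C/h$. *For every* $x_0$, *with its step* $S=b+b'1_H$, *and almost every* $x\in B(x_0,6h)$,

$$\begin{aligned}&b-Ca\le\widehat\theta_\lambda(x)\le b+b'+Ca,\\&|\widehat\theta_\lambda(x)-S(x)|\le Ca\quad\text{if }\operatorname{dist}(x,\partial H)\ge2h.\end{aligned}\tag{4.19}$$

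*The constant* $C$ *depends only on* $d$, $w$ *and* $K$.

## 5. Speed of Convergence for Signals With Smooth Edges

Let $\theta\in\mathfrak S_\omega(K)$ and take $a:=\omega(h)$. By concavity, $\omega(sh)\le sa$ for $s\ge1$. Consider a ball $B(x,h)$, and put $s:=1+|x-x_0|/h$. By (2.4), $|\theta-S|\le Ksa$ on this ball, except in a slab of thickness $2Ks^2ah$, where $|\theta-S|\le3K$. So (4.2) holds with a larger constant, and Theorem 1 applies whenever (4.1) does.

If $a>1/(18K)$, then $d_{\mathcal H}(\widehat\theta_\lambda,\theta)\le Ca$, because both functions are bounded by a constant. Otherwise (2.4) shows that $\theta$ itself satisfies (4.19). There are two cases for a point $x_0$.

* If $\operatorname{dist}(x_0,\partial H)\ge3h$, the heights of both graphs over $x_0$ are within $Ca$ of $S(x_0)$.
* If not, $B(x_0,6h)$ reaches farther than $2h$ from $\partial H$ on both sides. The heights of each graph over this ball then form an interval, with endpoints within $Ca$ of $b$ and $b+b'$.

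In either case, each point of one graph over $x_0$ lies within $6h+Ca$ of the other graph. Since $h\le a$, we conclude that $d_{\mathcal H}(\widehat\theta_\lambda,\theta)\le Ca$.

For comparison we recall the standard lower bound. Let $E$ be nondegenerate Gaussian, $\omega(s)=s^\alpha$, and $h:=(\log n/n)^{1/(2\alpha+2\nu+d)}$. Choose a nonzero $\psi\in C_c^\infty(B(0,1))$ whose moments up to order $\nu$ vanish. Choose about $h^{-\alpha d}$ points $x_k\in\mathbb T$, at mutual distances at least $4h^\alpha$.

For small $c$, the signals $\theta_k:=ch^\alpha\psi((\cdot-x_k)/h)$ belong to $\mathfrak S_\omega(K)$. Their mutual Hausdorff distances are at least $c'h^\alpha$. Their Kullback–Leibler divergences from the zero signal are at most

$$Cn\|w*\theta_k\|_2^2\le Cc^2nh^{2\alpha+2\nu+d}=Cc^2\log n.$$

For small $c$ this is a small fraction of the logarithm of their number. By Fano's inequality (Tsybakov [13], Chapter 2), every estimator errs by at least $c'h^\alpha/2$ for some $\theta_k$, with probability bounded away from 0. In view of (3.2) and the Borel–Cantelli lemma, we have established the following theorem.

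Theorem 2: *Let the basic assumptions hold, and let* $\theta\in\mathfrak S_\omega(K)$ *and* $n\ge3$. *With probability at least* $1-n^{-2}$,

$$d_{\mathcal H}(\widehat\theta_\lambda,\theta)\le C\omega(h),\qquad\lambda=\omega(h)h^{2\nu+1},\tag{5.1}$$

*simultaneously for all* $h\in(0,1]$ *such that* $\omega(h)^{1+\iota}h^{\nu+d/2}\ge\sqrt{\log n/n}$. *Here* $\iota=(d-3)^+/(4\nu+2)$, *and* $C$ *depends only on* $d$, $w$, $K$ *and the law of* $E$. *For exact data,* (5.1) *holds for all* $h\in(0,1]$.

*In particular, let* $d\in\{2,3\}$ *and* $\omega(s)=s^\alpha$, *with* $0<\alpha\le1$. *For* $\lambda_n:=(\log n/n)^{(\alpha+2\nu+1)/(2\alpha+2\nu+d)}$ *we have*

$$d_{\mathcal H}(\widehat\theta_{\lambda_n},\theta)=_{a.s.}\mathcal O\Big(\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+2\nu+d)}\Big),\quad\text{as }n\to\infty.\tag{5.2}$$

*For Gaussian errors, no estimator has a faster rate uniformly over this class.*

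Example: The kernel of Section 1 has $\nu=4$. With $\lambda_n=(\log n/n)^{5/6}$, the shaded disc is recovered at the rate $(\log n/n)^{1/12}$. Any overshoot along its edge is at most of this order.

## 6. Overshooting at Corners

Further assumptions: Let $d=2$ and $0\le\theta\le1$. Suppose that $\theta(h\,\cdot)\to1_{\mathcal C}$ in $L^1_{\rm loc}$ as $h\to0$, where the cone $\mathcal C$ is of one of two types. A *corner* is a sector with angle $\vartheta\in(0,2\pi)$, $\vartheta\ne\pi$. A *crossing* is a set $\{l_1l_2>0\}$, where $l_1,l_2$ are independent linear forms.

In neither case is $1_{\mathcal C}$ a local minimizer with bounded forcing. Indeed, consider a sector of angle $\vartheta<\pi$ in $\mathcal C$ or its complement, and transfer its tip, a triangle with legs $s$, to the other side. The variation drops by $2s(1-\sin(\vartheta/2))$, while the forcing term is $O(s^2)$.

On the other hand, a function with values in $[0,1]$ cannot round a corner without changing its low frequencies. The sign argument in the next proof is related to the classical Markov–Krein moment problem.

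Lemma: *Let* $\mathcal C$ *be a corner,* $0\le U\le1$, *and* $V:=U-1_{\mathcal C}$. *If the Fourier transform of* $V$ *vanishes in the open unit disc, then* $V=0$.

Proof: Let $\varphi$ be a smooth even probability density supported in $B(0,\frac14)$, and put $F:=\widetilde\varphi^{\,2}$. This is a Schwartz function with $F(0)=1$, and $0\le F<1$ elsewhere. For every integer $N\ge1$, the function $F(\cdot/N)^N$ has spectrum in $|t|\le\frac12$. For large $N$ it is at least $\frac12$ on the unit disc.

Let $|v|$ be large and $N:=\lceil|v|\rceil$. For a small $c=c(\vartheta)>0$, the disc $B(v,cN)$ avoids the vertex and meets at most one side of $\mathcal C$. Hence $Vl\le0$ on this disc, where $l$ is either a signed distance to the line through that side or a constant $\pm1$.

By hypothesis, $\int V(x)l(x)F((x-v)/N)^Ndx=0$. It follows that

$$\int_{B(v,1)}|V||l|\le2\int_{|x|\ge cN}(N+|x|)F(x/N)^Ndx\le Ce^{-c_1N}.$$

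The part of $B(v,1)$ where $|l|\le e^{-c_1N/2}$ has area at most $4e^{-c_1N/2}$. Therefore $\int_{B(v,1)}|V|\le Ce^{-c_1|v|/2}$. So $\widetilde V$ is real analytic. As it vanishes on a disc, $V=0$. ∎

Under the basic assumptions, we say that the estimator *overshoots at the vertex* if there is a $\delta>0$ such that

$$\operatorname*{ess\,sup}_{|x|\le h/\delta}\operatorname{dist}\big(\widehat\theta_\lambda(x),[0,1]\big)\ge\delta\quad\text{whenever }h:=\lambda^{1/(2\nu+1)}\le\delta\text{ and }\varepsilon\le\delta h^{\nu+1}.\tag{6.1}$$

Suppose that this fails for every $\delta=1/k$, and magnify the corresponding estimates with $a=1$. Along this sequence $h\to0$ and $\eta\to0$. Theorem 1, with the step $S=0$, bounds the magnified estimates and their forcings by a constant $C_0=C_0(w)$. By compactness we obtain a local minimizer $U$, with forcing $P$, such that

$$0\le U\le1,\qquad|P|\le C_0.$$

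Put $V:=U-1_{\mathcal C}$. As we have seen, $V$ cannot vanish. By (3.4) and (3.5), for every Schwartz function $\psi$,

$$\int V\psi=-\lim_k\int P_k\,\mathrm{Op}(1/m_{h_k})\psi.\tag{6.2}$$

Since $1/m_h(t/s)=s^{-2\nu}/m_{hs}(t)$, Equations (2.6) and (3.6) imply

$$\Big|\int V(x)\psi(x/s)dx\Big|\le C_\psi s^{1-2\nu},\qquad s>0.\tag{6.3}$$

The constant does not depend on $\theta$ or $\mathcal C$. We derive a contradiction in three situations.

*Crossings.* Here $Vl_1l_2\le0$ everywhere. Taking $\psi=l_1l_2e^{-|x|^2}$ in (6.3) gives

$$\int|V||l_1l_2|e^{-|x/s|^2}dx\le Cs^{3-2\nu}.$$

Letting $s\to\infty$, we find $V=0$, which is impossible.

*Sharp corners.* Fix $w$. Suppose that such limits $U_k$, with differences $V_k$, exist for sectors $\{|x_2|<\tau_kx_1\}$ with $\tau_k\to0$. Choose $b>0$ with $(4+2C_0)b<2$, and put $s_k:=b/\tau_k$. Let $\chi\ge0$ be a smooth cutoff supported in $\{x_1>0\}$ and equal to 1 near $(1,0)$. The function $V_k\cdot(\tau_k^2x_1^2-x_2^2)$ is nonpositive for $x_1>0$. So (6.3) gives

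$$\int|V_k|\,|\tau_k^2x_1^2-x_2^2|\,\chi(x/s_k)dx\le Cs_k^{3-2\nu}\to0.$$

Hence $U_k(x_1+s_k,x_2)$ converges in $L^1_{\rm loc}$ to the indicator of the strip $|x_2|<b$. By compactness, this indicator is a local minimizer with forcing bounded by $C_0$. Removing a piece of unit length from the strip gives $2-4b\le2C_0b$, contrary to the choice of $b$.

*A fixed corner and high order.* Suppose that $|t|^{2\nu}m(t)$ has a positive limit as $|t|\to\infty$. Multiplying $w$ by a constant, and $\widehat q$ and $\lambda$ by its square, we may take the limit to be 1. By (3.6) and dominated convergence, $\mathrm{Op}(1/m_h)\psi\to\mathrm{Op}(|t|^{2\nu})\psi$ in $L^1$. Thus (6.2) becomes

$$\int V\psi=-\int P\,\mathrm{Op}(|t|^{2\nu})\psi.\tag{6.4}$$

As $|V|\le1$, this implies $\|\Pi_NP\|_\infty\le C\nu^3(N/2)^{-2\nu}$ for $N\ge4$, with an absolute constant $C$. The first two blocks are controlled by (2.6). So $P$ is bounded independently of $\nu$ and $w$.

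Suppose that such pairs $(U,P)$ exist for a sequence $\nu\to\infty$. Compactness produces another local minimizer with values in $[0,1]$. If $\widetilde\psi\in C_c^\infty(B(0,1))$, the right-hand side of (6.4) tends to 0 along the sequence. By the Lemma, the new limit is $1_{\mathcal C}$, which is again impossible.

The last argument also applies to *Gaussian blur*, where $m(t)=e^{-\sigma|t|^2}$, with exact data. Existence and optimality follow as in Section 3. Suppose that $\|\operatorname{dist}(\widehat\theta_\lambda,[0,1])\|_\infty\to0$ along a sequence $\lambda\to0$. Define $U$, $\Theta$ and $P$ by (3.3), now with $a=1$ and $h:=(\sigma/\log(1/\lambda))^{1/2}$. Then

$$P=h\,\mathrm{Op}(\lambda^{|t|^2-1})(\Theta-U).$$

Since $\Theta-U$ is bounded, for $N\ge4$ we have

$$\|\Pi_NP\|_\infty\le C\big(N\log(1/\lambda)\big)^6\lambda^{N^2/4-1}.$$

With (2.6), this bounds $P$ uniformly. For $\widetilde\psi\in C_c^\infty(B(0,1))$,

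$$\int(\Theta-U)\psi=h^{-1}\int P\,\mathrm{Op}(\lambda^{1-|t|^2})\psi\to0.$$

Compactness and the Lemma lead to the same contradiction. We collect these conclusions.

Theorem 3: *Let* $d=2$, $0\le\theta\le1$, *and* $\theta(h\,\cdot)\to1_{\mathcal C}$ *in* $L^1_{\rm loc}$ *as* $h\to0$.

(a) *Under the basic assumptions,* (6.1) *holds for some* $\delta>0$ *in each of the following cases:*

1. $\mathcal C$ *is a crossing;*
2. $\mathcal C$ *is a corner with angle less than a positive number* $\vartheta_0(w)$;
3. $\mathcal C$ *is a corner with any angle* $\vartheta\ne\pi$, *the function* $|t|^\nu|\widetilde w(t)|$ *has a positive limit at infinity, and* $\nu$ *exceeds a finite number* $\nu_0(\vartheta)$.

*In particular,* $d_{\mathcal H}(\widehat\theta_\lambda,\theta)\ge\delta$ *throughout the range in* (6.1). *For exact data this range contains all sufficiently small* $\lambda$.

(b) *For Gaussian blur, exact data and any corner* $\mathcal C$,

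$$\liminf_{\lambda\to0}d_{\mathcal H}(\widehat\theta_\lambda,\theta)\ge\liminf_{\lambda\to0}\big\|\operatorname{dist}(\widehat\theta_\lambda,[0,1])\big\|_\infty>0.\tag{6.5}$$

Every sequence $\lambda_n\to0$ permitted by Theorem 2 eventually lies in the range of (6.1), almost surely. Indeed, if $\lambda=ah^{2\nu+1}$ and $\varepsilon\le Cah^{\nu+1}$ with $a=\omega(h)\to0$, then

$$\varepsilon\lambda^{-(\nu+1)/(2\nu+1)}\le Ca^{\nu/(2\nu+1)}\to0.$$

Example: Apply the estimator that recovered the disc, with the same $\lambda_n$, to the checkerboard. Almost surely, for all large $n$, it leaves $[0,1]$ by a fixed amount within distance $\mathcal O((\log n/n)^{5/54})$ of every crossing. As in the classical Gibbs phenomenon, the overshoot approaches the singularity while its height stays bounded away from zero.

Remarks: The signal in the example of [3] is the indicator of a square. By Theorem 3, total variation regularization overshoots on a square under Gaussian blur with exact data, and under Bessel kernels of sufficiently high order. The numbers $\delta$ and $\nu_0$ come from compactness and are not explicit. We do not know whether every corner produces an overshoot for every $\nu>3$.

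Theorem 2 uses ellipticity. It does not cover Gaussian blur, kernels with Fourier zeros, or the product kernel in the example of [3]. The exponent $\iota$ enters only through the displacement of the edge in Step 1, and we do not know whether the resulting loss for $d\ge4$ is necessary.

## Appendix

It remains to verify Equation (3.2). Put $\xi:=\widehat q-R\theta$. For fixed $x$, the value $\Pi_N\xi(x)$ is the centered average of the independent variables $Y_k(\Pi_Nw^\circ)(Z_k-x)$. The decay of the Fourier coefficients of $w^\circ$ gives

$$\|\Pi_Nw^\circ\|_{L^2(\mathbb T)}\le CN^{d/2-\nu},\qquad\|\Pi_Nw^\circ\|_\infty\le CN^{d-\nu}.\tag{A.1}$$

Since $|Y|\le C+|E|$, the $i$th absolute moment of each variable, for $i\ge2$, is at most $i!\,C^iN^{d-2\nu}N^{(d-\nu)(i-2)}$. Bernstein's inequality for sums therefore applies.

The function $\Pi_N\xi$ is a trigonometric polynomial of degree $O(N)$. Its supremum is at most twice its maximum over a grid of $CN^d$ points. Writing $b_N:=N^d\log(nN)/n$, we obtain

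$$\|\Pi_N\xi\|_\infty\le CN^{-\nu}\big(\sqrt{b_N}+b_N\big)\tag{A.2}$$

outside an event of probability at most $(2nN)^{-2}$. Thus (A.2) holds for all dyadic $N$ with probability at least $1-n^{-2}$.

Let $\xi_1$ be the sum of the blocks with $b_N\le1$. For these $N\le n$, so that $\|\xi_1\|_{\mathcal Z^\mu}\le C\sqrt{\log n/n}$. For the sum $\xi_2$ of the other blocks, the condition $\nu>d+1$ gives

$$\|\xi_2\|_{C^1}\le\frac Cn\sum_NN^{1+d-\nu}\log(nN)\le C\,\frac{\log n}n.\tag{A.3}$$

This proves Equation (3.2).
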